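# CONVERGENCE AND CYCLING OF THE GRADIENT PROCESS FOR UNCONSTRAINED LAGRANGIANS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian's unconstrained Lagrangians are generated by two convex functions of one variable, ψ for inequality constraints and χ for equality constraints. In general they are not concave in the multipliers. Under smoothness and monotonicity assumptions met by all of his examples, we determine exactly when continuous gradient descent in the variables and ascent in the multipliers solves convex programs. If ψ′ and 1/ψ′ are both convex on (0,∞) and χ is quadratic, then every trajectory converges, on every solvable differentiable convex program satisfying Slater's condition. In every other case the process has an attracting limit cycle on some program with a strongly convex polynomial objective and linear constraints. Of the two Lagrangians singled out by Mangasarian, one is of each kind.

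## 1. INTRODUCTION

In 1958 Arrow, Hurwicz and Uzawa [1] studied the differential equations that move the variables of a program down the gradient of its Lagrangian and the multipliers up it. In the same volume Arrow and Solow improved this process for equality constraints by adding a quadratic term. Rockafellar [16] found the counterpart for inequalities, whose multipliers are free in sign but which is only once differentiable. In 1973 Mangasarian [11] placed both functions in a large family with smoother members. He recalls the Arrow-Solow process, but the algorithms he analyzes are a Newton method and a method of multipliers, and his convergence theorems are local.

We ask for which members of this family the gradient process solves all convex programs. We have not found the question in the literature. The answer is a pair of elementary conditions on the generating functions, which are both sufficient (theorem 2.4) and necessary (theorem 3.1).

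Global convergence is known for quadratically augmented Lagrangians, through the work of Qu and Li [14], Tang, Qu and Li [17], Dhingra, Khong and Jovanović [2], and Ozaslan, Patrinos and Jovanović [13], among others. Those Lagrangians are concave in the multipliers, whereas the nonquadratic members of Mangasarian's family are not. Dürr and Ebenbauer [4] obtain a smooth convergent process by a multiplicative law for positive multipliers, whereas our multipliers may start with either sign. Dolgopolik [3] includes Mangasarian's Lagrangian in a general theory, but of methods that minimize the Lagrangian at each step.

Several ideas are borrowed. Our sufficiency proof is a passivity argument, as in [18], with a Lyapunov function of the kind used for games with hidden concavity [5]. Converse passivity theorems such as [10] allow an arbitrary passive system as the opponent, and so do not give necessity here, where the opponent must be the gradient flow of a convex function. We prescribe a cycle with cyclic symmetry and interpolate a convex function through it, as Goujaud, Taylor and Dieuleveut [7] do for the heavy-ball method. The interpolation is governed by a correlation inequality of the type used by Zames and Falb [19], and the extension from the curve is in the manner of Ghomi [6]. To meet the inequality we let auxiliary constraints act as the lossless frequency converters of Manley and Rowe [12].

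The problem to be considered is

1.1 $$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0,\ \ i=1,\dots,m,\qquad g_i(x)=0,\ \ i=m+1,\dots,k,$$

where $x\in R^n$. We call it *convex* if $f,g_1,\dots,g_m$ are convex and differentiable on $R^n$ and the other $g_i$ are affine. *Slater's condition* asks for a feasible point at which all $m$ inequalities are strict. For $\alpha>0$ the Lagrangian of [11, theorem 5.3] is

1.2 $$L(x,y)=f(x)+\sum_{i\le m}\big[\psi((\alpha g_i(x)+y_i)_+)-\psi(y_i)\big]+\sum_{i>m}\big[\chi(\alpha g_i(x)+y_i)-\chi(y_i)\big],$$

where $\zeta_+=\max(\zeta,0)$. For $\beta>0$ the *gradient process* is

1.3 $$\dot x=-\nabla_1L(x,y),\qquad \dot y=\beta\,\nabla_2L(x,y).$$

We assume throughout:

(a) ψ is $C^1$ on $R$, ψ′ is strictly increasing, $\psi'(0)=0$, and $\psi'(\zeta)\to\infty$ as $\zeta\to\infty$. On $(0,\infty)$, ψ is $C^\infty$ and $\psi''>0$.

(a′) χ is $C^\infty$ on $R$, χ′ maps $R$ onto $R$, and $\chi''(\zeta)>0$ for $\zeta\ne0$.

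The deciding conditions are:

(b) ψ′ and 1/ψ′ are convex on $(0,\infty)$.

(b′) χ is a quadratic polynomial.

Section 2 establishes convergence under (b) and (b′). Section 3 gives limit cycles when either fails. Section 4 applies the test to specific Lagrangians. The proofs are collected in the appendix.

## 2. GLOBAL CONVERGENCE

Replacing $g$ by $\alpha g$, $x$ by $\sqrt\beta\,x$ and $t$ by $\beta t$, we may take $\alpha=\beta=1$. Put $\sigma_i=\psi'$ and $w_i=(y_i+g_i(x))_+$ for $i\le m$, and put $\sigma_i=\chi'$ and $w_i=y_i+g_i(x)$ for $i>m$. Then 1.3 becomes

2.1 $$\dot x=-\nabla f(x)-\sum_i u_i\nabla g_i(x),\qquad \dot y_i=u_i-\sigma_i(y_i),\qquad u_i=\sigma_i(w_i).$$

At a stationary point $w=y$, so $(x,u)$ satisfies the Kuhn-Tucker conditions.

Consider one constraint, with function σ, constraint value ξ and multiplier η. For a reference value $c$ define

2.2 $$V_c(\eta)=\int_{\sigma^{-1}(c)}^{\eta}\frac{\sigma(\zeta)-c}{\sigma'(\zeta)}\,d\zeta,\qquad \Delta_c(\xi,\eta)=(\sigma(w)-c)\,\xi-V_c'(\eta)\,(\sigma(w)-\sigma(\eta)).$$

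Along 2.1 we have $\frac{d}{dt}V_c=(u-c)\xi-\Delta_c$. Thus $V_c\ge0$ may be viewed as the energy stored in the constraint, and $\Delta_c$ as the rate at which energy is lost.

**2.3 Dissipation lemma.**

(i) Let (b) hold, and let $\sigma=\psi'$, $\eta>0$, $c\ge0$ and $w=(\eta+\xi)_+$. Then $\Delta_c\ge0$. If $\Delta_c=0$, then $w>0$ and $1/\sigma$ is affine between η and $w$. If moreover $c>0$, then $w=\eta$.

(ii) Let (b′) hold, and let $\sigma=\chi'$ and $w=\eta+\xi$. Then $\Delta_c=\chi''\xi^2$ for all $c$. ∎

Let $f^*$ be the optimal value of 1.1. A *Kuhn-Tucker vector* is a $c\in R^k$ with $c_i\ge0$ for $i\le m$ and $f+c\cdot g\ge f^*$ on $R^n$. A convex program with finite value that satisfies Slater's condition has one [15, theorem 28.2].

**2.4 Convergence theorem.** Let (b) and (b′) hold, and let 1.1 be convex and have a solution.

(i) Under Slater's condition, every maximal forward solution of 1.3, from any starting point, exists for all $t\ge0$ and converges to a stationary point $(\bar x,\bar y)$ of $L$. The point $\bar x$ solves 1.1.

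(ii) Without Slater's condition the same holds for solutions with $y_i(0)\ge0$, $i\le m$, provided that a Kuhn-Tucker vector exists and $\int_1^\infty\psi'/\psi''=\infty$. ∎

The theorem needs neither strict convexity nor uniqueness of the solution or the multipliers.

**2.5 Remark.** The integral condition in (ii) cannot be dropped. The function $\psi'(\zeta)=\exp(e^\zeta)-e$ satisfies (a) and (b). Take $f=0$ and the single constraint $g=x^2/16\le0$. Then $\dot g=-ug/4$, and $\dot y\ge u(1-\exp(-ge^y))$ for $y>0$. Hence the region $y>0$, $ge^y\ge1$ is invariant. In it $\dot y\ge\psi'(y)/2$, so $y$ becomes infinite in finite time.

## 3. LIMIT CYCLES

By an *attracting cycle* we mean a nonconstant periodic orbit, near which the vector field is smooth, whose Floquet multiplier 1 is simple and whose other multipliers lie in the open unit disc. Such an orbit attracts a neighborhood of itself, and it persists as an attracting cycle under $C^1$-small smooth perturbations of the field [8].

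**3.1 Cycling theorem.** Fix $\alpha,\beta>0$. If (b) fails, there are integers $n\ge m\ge1$, a number $a>0$ and a strongly convex polynomial $f$ on $R^n$ such that 1.3 has an attracting cycle for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad ax_i\le0,\quad i=1,\dots,m.$$

If (b′) fails, the same is true with equality constraints $ax_i=0$ in place of the inequalities. ∎

The program depends on α, β and the generating function, and we do not estimate its dimension. Theorems 2.4 and 3.1 together give the following.

**3.2 Equivalence theorem.** Under (a) and (a′), and for any fixed $\alpha,\beta>0$, these statements are equivalent:

(i) Conditions (b) and (b′) hold.

(ii) Every trajectory of 1.3 converges, on every solvable convex program satisfying Slater's condition.

(iii) A convergent trajectory issues from almost every starting point, on every program with a strongly convex polynomial objective and linearly independent linear constraints. ∎

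When (b) or (b′) fails, a constraint that is moved periodically in a suitable way gives off energy. The difficulty is to produce that motion from a convex objective and to make it stable. We divide the work among three lemmas.

For the rest of this section, let $\sigma=\psi'$ on $\Omega=(0,\infty)$ if we treat the failure of (b), and let $\sigma=\chi'$ on $\Omega=R$ if we treat the failure of (b′). Periodic functions have period $2\pi$, the symbol $\langle\cdot\rangle$ denotes the mean, and $C$ denotes various positive constants.

A *signal of frequency* $\omega>0$ is a pair of smooth nonconstant periodic functions $y,w$ with values in Ω, such that $\sigma'(w)$ has finitely many zeros in a period and

$$\omega y'=u-\sigma(y),\qquad u=\sigma(w).$$

It describes the motion of one multiplier, in the time $s=\omega t$, when the constraint value is $\xi=w-y$. Its *correlation* and its *kernel* are

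3.3 $$B(\tau)=\big\langle u(s)\,(\xi(s+\tau)-\xi(s))\big\rangle,\qquad K(\tau)=\Big\langle u'(s)\,u'(s-\tau)\exp\Big(-\frac1\omega\int_{s-\tau}^s\sigma'(y)\Big)\Big\rangle .$$

We call the signal *damped* if, for some $C$,

3.4 $$\int_0^\infty K(\tau)(1-\cos\nu\tau)\,d\tau\ \ge\ \min(\nu^2,1)/C\qquad\text{for all real }\nu .$$

**3.5 Realization lemma.** Let $B$ be the sum of the correlations of finitely many damped signals of one frequency, repetitions allowed, and of a finite sum $\sum_{j\ge1}b_j\sin j\tau$ with $b_j\ge0$ and $b_1>0$. If $B(\tau)\ge\tau^2/C$ for $|\tau|\le\pi$, then the conclusion of theorem 3.1 holds. ∎

Let $\mathcal K_\omega$ be the convex cone generated by the functions $\sin j\tau$, $j\ge1$, and the correlations of the damped signals of frequency ω. Distances are taken in the space of periodic $C^2$ functions. The mean of a correlation is the power given off by the constraint. The next two lemmas say that at low frequency power can be moved freely between harmonics, and that net power is available.

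**3.6 Conversion lemma.** If $R$ is periodic and $C^2$, and $R(0)=\langle R\rangle=0$, then $\operatorname{dist}(R,\mathcal K_\omega)\to0$ as $\omega\to0$. ∎

**3.7 Source lemma.** There is a periodic $C^2$ function $R$ with $R(0)=0$ and $\langle R\rangle=1$ such that $\operatorname{dist}(R,\mathcal K_\omega)\to0$ along some sequence $\omega\to0$. ∎

## 4. SPECIFIC LAGRANGIANS

The generating functions listed in [11, 5.6 to 5.8, 5.15, 5.16] have, up to positive factors, the derivatives

4.1 $$\zeta^{t-1}\ \ (t=4,6,\dots),\qquad \sinh\zeta-\zeta,\qquad 2\sinh^2(\zeta/2)\sinh\zeta,\qquad \zeta,\qquad \sinh\zeta .$$

Each is convex and log-concave on $(0,\infty)$. For the second, log-concavity follows from
$$\sigma'^2-\sigma\sigma''=(\zeta-2\tanh(\zeta/2))\sinh\zeta\ge0.$$
The others are products of log-concave factors. Log-concavity makes $1/\sigma$ convex and $\sigma/\sigma'$ nondecreasing.

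Hence all of these functions satisfy (b) and the integral condition of theorem 2.4 when used for inequalities. When used for equalities, all but the quadratic admit attracting cycles. In particular theorem 2.4 applies to the Lagrangian [11, 2.10], which has quartic ψ and quadratic χ. Theorem 3.1 applies to the Lagrangian [11, 5.21], which has $\chi=\cosh-1$.

The choice $\psi'(\zeta)=\zeta e^{-1/|\zeta|}$ is also convex and log-concave on $(0,\infty)$. With quadratic χ it gives a Lagrangian covered by theorem 2.4 which is $C^\infty$ whenever the data are.

Each half of (b) can fail alone. For $\psi'=\zeta^3/(1+\zeta^2)$ the reciprocal is convex on $(0,\infty)$, but ψ′ is not. For the other half take

4.2 $$\psi(\zeta)=\zeta^2+|\zeta|^t,\qquad t>2 .$$

Here ψ′ is convex on $(0,\infty)$. With $b=t-1$ and $s=t\zeta^{t-2}/2$, the second derivative of $1/\psi'$ has the sign of
$$2+b(5-b)s+b(b+1)s^2.$$
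The discriminant is $b(b-1)^2(b-8)$, so (b) holds exactly when $t\le9$. Thus $\zeta^2$, $\zeta^{10}$ and $\zeta^2+\zeta^8$ all give convergence, while $\zeta^2+\zeta^{10}$ admits attracting cycles.

## APPENDIX

### Proof of Lemma 2.3

Part (ii) is a direct substitution. In part (i),

$$\Delta_c=\Delta_0+c\Big[\frac{\sigma(w)-\sigma(\eta)}{\sigma'(\eta)}-\xi\Big].$$

By convexity of σ the bracket is at least $w-\eta-\xi\ge0$. If $w=0$, then $\Delta_0=\sigma(\eta)^2/\sigma'(\eta)>0$. If $w>0$, then $\xi=w-\eta$, and with $h=1/\sigma$,

$$\Delta_0=\frac{\sigma(w)\sigma(\eta)^2}{\sigma'(\eta)}\big[h(w)-h(\eta)-h'(\eta)(w-\eta)\big]\ge0.$$

So $\Delta_c=0$ forces $h$ to be affine between η and $w$. If $c>0$ it forces σ to be affine there too. Since $\sigma h=1$ and σ is strictly increasing, this gives $w=\eta$. ∎

### Proof of Theorem 2.4

Let $[0,T)$ be the maximal interval of a solution, and write $\sigma=\psi'$. Let $D$ be the set of $i\le m$ for which $y_i\le0$ throughout $[0,T)$.

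For $i\le m$, once $y_i$ is positive it stays positive, because $\dot y_i\ge-\sigma(y_i)$ and $\sigma(\eta)\le\sigma(1)\eta$ on $[0,1]$. After a shift of time we may therefore assume $y_i>0$ for all $i\le m$ outside $D$.

For $i\in D$ we have
$$\dot y_i=u_i+|\sigma(y_i)|,\qquad g_i\le w_i+|y_i|,\qquad u_ig_i\ge0.$$
Hence $u_i$ is integrable on $[0,T)$, $y_i$ is bounded, and $y_i\to0$ if $T=\infty$. Convexity of σ gives $w_i\le\varepsilon+\varepsilon u_i/\sigma(\varepsilon)$ for every $\varepsilon>0$. Therefore

A.1 $$\int_0^t(w_i+|y_i|)\ \text{ is bounded if }T<\infty,\text{ and is }o(t)\text{ if }T=\infty\qquad(i\in D).$$

For $z\in R^n$ and a Kuhn-Tucker vector $c$ put

$$E_{z,c}=\tfrac12|x-z|^2+\sum_{i\notin D}V_{c_i}(y_i)\ge0,\qquad G_c(x)=f(x)+c\cdot g(x)-f^*\ge0 .$$

For an inequality, $V_0$ is finite and continuous on $[0,\infty)$, since $\sigma(\zeta)/\sigma'(\zeta)\le\zeta$. Convexity of $f+u\cdot g$ gives

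$$\frac{d}{dt}\tfrac12|x-z|^2\le f(z)+u\cdot g(z)-f^*-G_c(x)-(u-c)\cdot g(x).$$

Adding the derivatives of the $V_{c_i}$, we obtain

A.2 $$\dot E_{z,c}\le f(z)+u\cdot g(z)-f^*-G_c(x)-\sum_{i\notin D}\Delta_{c_i}(g_i,y_i)+\sum_{i\in D}c_i(w_i+|y_i|).$$

We now prove (i) in four steps.

*Step 1: $T=\infty$.* Take for $z$ a Slater point, so that $u\cdot g(z)\le-\delta\sum_{i\le m}u_i$ with $\delta>0$. Suppose $T<\infty$. By A.1 and A.2, $E_{z,c}$ is bounded and the $u_i$, $i\le m$, are integrable. The first fact bounds $x$ and the $y_i$ with $i>m$. The second bounds the positive $y_i$ with $i\le m$, since for them $\dot y_i\le u_i$. This contradicts maximality.

*Step 2: some Kuhn-Tucker vector vanishes on $D$.* Let $z$ satisfy the constraints outside $D$. Then $u\cdot g(z)\le\sum_{i\in D}u_ig_i(z)$, and the right side is integrable. Integrate A.2, divide by $t$ and use A.1. In the limit $f(z)\ge f^*$.

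Deleting the constraints in $D$ therefore leaves the optimal value unchanged. The reduced program satisfies Slater's condition, so it has a Kuhn-Tucker vector, which we extend by zeros. Let $\mathcal U\neq\emptyset$ be the set of Kuhn-Tucker vectors vanishing on $D$.

*Step 3: boundedness.* If $z$ solves 1.1 and $c\in\mathcal U$, then

A.3 $$\dot E_{z,c}\le-G_c(x)-\sum_{i\notin D}\Delta_{c_i}(g_i,y_i)\le0 .$$

Thus $x$ and the $y_i$ with $i>m$ are bounded, and $E_{z,c}$ is bounded for every $z\in R^n$. With a Slater point, A.2 now gives $\int_t^{t+1}u_i\le C$ for $i\le m$. For positive $y_i$, convexity of σ gives $\dot y_i\le u_i+\sigma(1)(1-y_i)$. Hence all $y_i$ are bounded.

*Step 4: convergence.* Choose $t_j\to\infty$ such that $(x,y)(t_j+\cdot)$ converges locally uniformly to a bounded solution $(\bar x,\bar y)$ of 2.1, with associated $\bar u$. On $D$ we have $\bar y_i=\bar u_i=0$.

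The terms in the middle of A.3 are integrable. So for every $c\in\mathcal U$, along the limit solution, $G_c=0$, and $\Delta_{c_i}=0$ whenever $i>m$ or $\bar y_i>0$. In particular $\bar y_i$ is constant for $i>m$.

By A.2, for each $z$ the integrals of $f(z)+u\cdot g(z)-f^*$ over all time intervals have a common lower bound. The same is then true with $\bar u$. Hence any cluster point $\bar c$ of $t^{-1}\int_0^t\bar u$, as $t\to\infty$, belongs to $\mathcal U$. Fix one.

Suppose $i\le m$ and $\bar y_i$ is positive at some time, and hence afterwards. With $h=1/\sigma$, lemma 2.3 gives $h''(\bar y_i)\,\dot{\bar y}_i=0$, so $h'(\bar y_i)$ is constant from then on. Since $h'(\eta)\to-\infty$ as $\eta\downarrow0$, $\bar y_i$ stays away from 0. Averaging $\bar u_i=\dot{\bar y}_i+\sigma(\bar y_i)$ gives $\bar c_i>0$. Lemma 2.3 with $c=\bar c_i$ now shows that $\dot{\bar y}_i=0$ whenever $\bar y_i>0$.

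Thus $\bar y$ is constant and $\bar u=\bar c$. Since $G_{\bar c}(\bar x)=0$, the point $\bar x$ minimizes $f+\bar u\cdot g$, so $\bar x$ is constant as well. Hence $(\bar x,\bar y)$ is stationary and $\bar x$ solves 1.1. By A.3, $E_{\bar x,\bar c}$ is nonincreasing along the original solution, and it tends to 0 along $t_j$. So it tends to 0, and $(x,y)\to(\bar x,\bar y)$.

In case (ii) we have $y_i=w_i=0$ on $D$, so A.3 holds for all Kuhn-Tucker vectors. Let $\mathcal U$ be the set of all of them. The integral condition makes $V_c(\eta)\to\infty$ as $\eta\to\infty$. Hence the solution is bounded, $T=\infty$, and step 4 applies unchanged. ∎

### Proof of Lemma 3.5

Let $\xi_i=ax_i$ be the constraint values and let $z$ collect the unconstrained variables. Regard $f$ as a function of $X=(\xi,z)$, and put $\mu=a^{-2}$. In the time $s=\omega t$, and with σ acting componentwise, 2.1 reads

A.4 $$\mu\omega\xi'=-\nabla_\xi f-u,\qquad \omega z'=-\nabla_zf,\qquad \omega y'=u-\sigma(y),\qquad u=\sigma(y+\xi),$$

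as long as the components of $y$ and $y+\xi$ lie in Ω.

*Step 1: the curve.* For each given signal take $N$ constraints, carrying its translates by $2\pi l/N$, $l=1,\dots,N$. For each $j$ with $b_j>0$ take two unconstrained variables

$$z_j(s)=\big(Nb_j/(\omega j)\big)^{1/2}(\cos js,\ \sin js).$$

This defines a closed curve $(X(s),y(s))$. It solves A.4 if and only if

$$\nabla f(X(s))=P(s):=(-u-\mu\omega\xi',\ -\omega z').$$

First let $\mu=0$. Then $\langle P(s)\cdot(X(s)-X(s+\tau))\rangle=NB(\tau)$. Since $B(0)=0$ and $B\ge0$, we have $B'(0)=0$, that is, $\langle P\cdot X'\rangle=0$. So $F(s)=\int_0^sP\cdot X'$ is periodic. Put

$$\Gamma(s,\tau)=F(s+\tau)-F(s)-P(s)\cdot(X(s+\tau)-X(s)).$$

As $N\to\infty$, convergence of Riemann sums gives $\Gamma(s,\cdot)/N\to B$ in $C^2$, uniformly in $s$. Both Γ and $\partial_\tau\Gamma$ vanish at $\tau=0$. Hence for large $N$

A.5 $$\Gamma(s,\tau)\ge\tau^2/C\qquad(|\tau|\le\pi).$$

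In particular $P'\cdot X'>0$. Also $X$ is embedded, because
$$\Gamma(s,\tau)+\Gamma(s+\tau,-\tau)=(P(s+\tau)-P(s))\cdot(X(s+\tau)-X(s)).$$

For small $\mu>0$ we change $b_1$ by $O(\mu)$ so as to keep $\langle P\cdot X'\rangle=0$. The data depend smoothly on μ, and A.5 persists.

We shall prescribe the Hessian of $f$ along the curve to be

$$H=\frac{P'P'^{\,T}}{P'\cdot X'}+\varepsilon\Pi,$$

where Π is the orthogonal projection onto the normal space of the curve. Then $HX'=P'$, and $H$ is positive definite for $\varepsilon>0$. With $S=\operatorname{diag}\sigma'(w_i)$, the variational equations of A.4 are

A.6 $$\mu\omega\,\delta\xi'=-(H\delta X)_\xi-\delta u,\qquad \omega\,\delta z'=-(H\delta X)_z,\qquad \omega\,\delta y'=\delta u-\sigma'(y)\delta y,$$

where $\delta u=S(\delta y+\delta\xi)$. They always have the periodic solution $(X',y')$. We choose first $N$ large, then ε small, then μ small.

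*Step 2: stability for $\mu=\varepsilon=0$.* Put $\phi=P'\cdot\delta X/(P'\cdot X')$. The first equation of A.6 gives $\delta u=u'\phi$. So $\delta\xi=w'\phi-\delta y$, except at finitely many $s$ in a period. Using $z''\cdot z'=0$, we are left with

A.7 $$\omega\,\delta y'=u'\phi-\sigma'(y)\delta y,\qquad \delta z'=z''\phi,\qquad u'\cdot(y'\phi-\delta y)+\omega z''\cdot\delta z=0 .$$

The last equation determines φ, because $u'\cdot y'=P'\cdot X'+u'\cdot w'>0$.

We claim that for large $N$ the multiplier 1 of A.7 is simple and the others lie in the open unit disc. It suffices to show that only multiples of $(y',z')$ occur among the solutions of the following two forms:

- $e^{ps}$ times a periodic function, with $\operatorname{Re}p\ge0$;
- $\theta s\,(y',z')$ plus a periodic function, with θ constant.

Set $\theta=0$ in the first case and $p=0$ in the second.

Each $\sigma'(y_i)$ has positive mean. So for such a solution the first equation of A.7 can be integrated from $-\infty$, and so can $\omega y''=u'-\sigma'(y)y'$. Substitution in the last equation of A.7 gives

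A.8 $$\int_0^\infty K_N(s,\tau)\big(\phi(s)-\phi(s-\tau)\big)d\tau+\sum_jr_j(s)=0 .$$

Here $K_N$ is $1/N$ times the sum, over all constraints, of the expression averaged in the definition of the kernel. The functions $r_j=\omega^2N^{-1}z_j''\cdot\delta z_j$ satisfy

A.9 $$r_j''+j^2r_j=\gamma_j\phi',\qquad \gamma_j=\omega j^3b_j>0 .$$

Let $K$ be the sum of the kernels of the given signals. Both $K_N$ and $K$ decay exponentially in τ, uniformly in $N$, and $K_N$ is a Riemann sum for $K$. Hence $|K_N-K|\le o(1)e^{-\tau/C}$ as $N\to\infty$. Define

$$Z(p)=\int_0^\infty K(\tau)(1-e^{-p\tau})\,d\tau+\sum_j\frac{\gamma_j\,p}{p^2+j^2}.$$

The integral is analytic on a neighborhood of the half-plane $\operatorname{Re}p\ge0$. At infinity in this half-plane it tends to $\int K$, which is positive by 3.4 and the Riemann-Lebesgue lemma. By 3.4 and the minimum principle, its real part is positive on the half-plane except at 0. The sum has nonnegative real part there. It follows that $Z'(0)\ge\sum\gamma_j/j^2>0$ and that, off the poles,

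A.10 $$|Z(p)|\ge\min(|p|,1)/C\qquad(\operatorname{Re}p\ge0).$$

Write $\phi=\theta s+\sum_l\phi_le^{p_ls}$ with $p_l=p+\mathrm il$, and put

$$\|\phi\|^2=|\theta|^2+\sum_l\min(|p_l|,1)^2|\phi_l|^2 .$$

By Parseval's identity, the periodic function $e^{-ps}(\phi(s)-\phi(s-\tau))$ has root mean square at most $(2+\tau)\|\phi\|$. Replace $K_N$ by $K$ on the left of A.8 and multiply by $e^{-ps}$. The result is periodic, and by A.8 its root mean square is $o(1)\|\phi\|$, uniformly in $p$.

On the other hand, by A.9 its $l$-th Fourier coefficient is $Z(p_l)\phi_l$ if $p_l$ is neither 0 nor a pole, and is $Z'(0)\theta$ if $p_l=0$. If $p_l$ is a pole, A.9 forces $\phi_l=0$. By A.10 the root mean square is therefore at least $\|\phi\|/C$.

So for large $N$ we have $\|\phi\|=0$, and φ is constant. After subtracting a multiple of $(y',z')$ we have $\phi=0$. Then $\delta y=0$, and $\delta z$ is a constant orthogonal to every $z''(s)$, hence zero. This proves the claim.

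*Step 3: stability for small ε and μ.* Let $\mu=0$. Then $\delta\xi$ minimizes the quadratic form

$$\tfrac12\,\delta X\cdot H\delta X+\tfrac12(\delta y+\delta\xi)\cdot S(\delta y+\delta\xi).$$

If $\Phi(\delta z,\delta y)$ is the minimum value, A.6 becomes

$$\omega\,\delta z'=-\nabla_{\delta z}\Phi,\qquad \omega\,\delta y'=\nabla_{\delta y}\Phi-\sigma'(y)\delta y.$$

The coefficients are bounded uniformly in $\varepsilon\le1$, since Φ lies between 0 and the value of the form at $\delta\xi=0$. As $\varepsilon\to0$ they converge to those of A.7 wherever $S$ is nonsingular, hence almost everywhere. The monodromy matrices therefore converge, and the claim of step 2 holds for some $\varepsilon>0$.

Fix this ε. The matrix $H_{\xi\xi}+S$ of the fast equation in A.6 is uniformly positive definite. By Tikhonov's theorem [9, theorem 11.1], as $\mu\to0$ each solution of A.6 converges at time $2\pi$ to the solution for $\mu=0$ with the same initial $(\delta z,\delta y)$. So the multipliers of A.6 converge to those for $\mu=0$, together with zeros. Fix $\mu>0$ so small that the multiplier 1 is simple and the rest lie in the open unit disc.

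*Step 4: the objective.* Points near the curve are uniquely of the form $X(s)+\nu$ with ν small and normal to the curve. Define

$$f_0(X(s)+\nu)=F(s)+P(s)\cdot\nu+\tfrac12\,\nu\cdot H(s)\nu .$$

On the curve $\nabla f_0=P$. Hence $\nabla^2f_0X'=P'=HX'$, and since the normal blocks agree, $\nabla^2f_0=H$ there. So A.4 with $f=f_0$ has an attracting cycle.

On a sufficiently thin closed tube around the curve, $f_0$ lies above its tangent plane at every point of the tube. For nearby pairs of points this follows from the positive definiteness of $H$. For the other pairs it follows from A.5 by continuity. The maximum $f_1$ of these tangent planes is thus a finite convex function on the whole space which equals $f_0$ on the tube.

Let the curve lie in the ball $|X|<r$. Mollify $f_1$, add a small positive multiple of $|X|^2$, and approximate the result in $C^2$ on $|X|\le4r$ by a polynomial with positive definite Hessian there. Finally add $(|X|/2r)^{2l}$. For large $l$ the Hessian of this term dominates that of the polynomial on $|X|\ge4r$, while the term tends to 0 in $C^2$ on $|X|\le r$. We obtain strongly convex polynomials arbitrarily $C^2$-close to $f_0$ near the curve. The attracting cycle persists. ∎

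### Slow signals

Lemmas 3.6 and 3.7 concern three cases, each with an interval $I$:

- Case 1: (b) fails, and $I=(0,\infty)$.
- Case 2: (b′) fails, $\chi''(0)>0$, and $I=R$.
- Case 3: $\chi''(0)=0$, and $I=(0,\infty)$.

In each case $\sigma'>0$ and $\sigma''\not\equiv0$ on $I$. Let $Q$ be a primitive of $1/\sigma'$ on $I$, and put

$$\kappa(\eta,c)=\frac{(\sigma(\eta)-c)\,\sigma''(\eta)-2\sigma'(\eta)^2}{2\sigma'(\eta)^3}.$$

**A.11 Lemma.** Let $y$ be smooth, periodic and nonconstant, with values in $I$. Put $v=\sigma(y)$ and $q=Q(y)$. For small ω, the functions $y$ and $w=\sigma^{-1}(v+\omega y')$ form a damped signal. Its correlation is $\omega A_y+\omega^2R_y+O(\omega^3)$ in $C^2$, where

$$A_y(\tau)=\langle v(s)\,q'(s+\tau)\rangle,\qquad R_y(0)=0,\qquad \langle R_y\rangle=\big\langle y'^2\,\kappa(y,\langle v\rangle)\big\rangle .$$

*Proof.* We have $u=v+\omega y'$ and, with all derivatives,

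$$\xi=\omega q'-\omega^2\frac{\sigma''(y)}{2\sigma'(y)^3}\,y'^2+O(\omega^3).$$

Also $\langle vq'\rangle=0$, $B(0)=0$ and $\langle B\rangle=-\langle(u-\langle v\rangle)\xi\rangle$. These give the expansion.

The function $u''$ is bounded uniformly in ω, and $\sigma'(y)$ is bounded away from 0. Also
$$u'(s)u'(s-\tau)\ge-\tfrac14(u'(s)-u'(s-\tau))^2.$$
So the expression averaged in $K$ is at least $-C\tau^2e^{-\tau/(C\omega)}$. For $\tau\le\omega$ it is at least $1/C$ on a fixed interval of $s$ on which $v'\ne0$. Thus, with $C$ independent of ω,

A.12 $$K(\tau)\ge C^{-1}\mathbf 1_{[0,\omega]}(\tau)-C\tau^2e^{-\tau/(C\omega)} .$$

The integral in 3.4 is then at least $(\omega/C-C\omega^3)\min(\omega^2\nu^2,1)$, with a new $C$. So the signal is damped for small ω. ∎

### Proof of Lemma 3.6

The functions $R$ with $\operatorname{dist}(R,\mathcal K_\omega)\to0$ form a closed convex cone $\mathcal C$. It contains every $\sin j\tau$ and, by lemma A.11, every $A_y$.

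Put $U=\sigma\circ Q^{-1}$. At $Q(\eta)$ we have $U'=\sigma'(\eta)^2>0$ and $U''=2\sigma'(\eta)^2\sigma''(\eta)$. Choose $q_0$ with $U''(q_0)\ne0$. For a fixed small $\delta_0>0$ let $Y_j=Q^{-1}(q_0+\delta_0\cos js)$. Then

A.13 $$A_{Y_j}=-a_0\,j\sin j\tau,\qquad \langle R_{Y_j}\rangle=j^2\langle R_{Y_1}\rangle,$$

where $a_0=\delta_0\langle U(q_0+\delta_0\cos s)\cos s\rangle>0$. So $\mathcal C$ contains $\pm\sin j\tau$, and hence all odd periodic $C^2$ functions.

Next let $y=Q^{-1}(q_0+\delta h)$, where $h$ is a nonconstant real trigonometric polynomial. Then

$$A_y=\delta^2U'(q_0)\langle h(s)h'(s+\tau)\rangle+\tfrac12\delta^3U''(q_0)\langle h(s)^2h'(s+\tau)\rangle+O(\delta^4).$$

The first term is odd in τ and can be subtracted within $\mathcal C$. Dividing by $|\delta|^3$ and letting $\delta\to0$ from both sides, we find that $\langle h(s)^2h'(s+\tau)\rangle$ lies in the linear space $\mathcal C\cap-\mathcal C$.

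Polarize this cubic expression in $h$ and extend it to complex arguments. At $e^{-\mathrm is}$, $e^{-\mathrm ijs}$ and $e^{\mathrm i(j+1)s}$, its imaginary part is a nonzero multiple of

$$(j+1)\cos(j+1)\tau-j\cos j\tau-\cos\tau .$$

By induction $\mathcal C\cap-\mathcal C$ contains every $\cos j\tau-\cos\tau$. Together with the sines, these span a dense subspace of $\{R: R(0)=\langle R\rangle=0\}$. ∎

### Proof of Lemma 3.7

By scaling, it suffices to find such an $R$ with $\langle R\rangle>0$.

*Cases 1 and 2.* There are $\eta_0\in I$ and $c\in\sigma(I)$ with $\kappa(\eta_0,c)>0$. In case 1, if $\sigma''(\eta_0)<0$ take $c$ large, and if $(1/\sigma)''(\eta_0)<0$ take $c$ near 0. In case 2, take $\sigma''(\eta_0)\ne0$ and $c$ large of the opposite sign.

Let $y$ be as in lemma A.11, with $q$ a trigonometric polynomial, and put $\check y(s)=y(-s)$. Then $\langle R_{\check y}\rangle=\langle R_y\rangle$ and $A_{\check y}(\tau)=-A_y(-\tau)$. In terms of Fourier coefficients,

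$$A_y+A_{\check y}=-4\sum_{j\ge1}j\,d_j\sin j\tau,\qquad d_j=\operatorname{Re}\big(\overline{\hat v_j}\,\hat q_j\big),$$

and the sum is finite.

Cancel the terms with $d_j>0$ by positive multiples of $\sin j\tau$. Cancel those with $d_j<0$ by the signals $Y_j$ of A.13, with weights $4|d_j|/a_0$. The terms of order ω then vanish exactly. We obtain an element $\omega^2R+O(\omega^3)$ of $\mathcal K_\omega$ with $R(0)=0$ and

$$\langle R\rangle\ge2\langle R_y\rangle-C\sum_{d_j<0}j^2|d_j| ,$$

where $C$ does not depend on $y$.

Put $e_0=\sigma'(\eta_0)^2$. Since $-4e_0d_j\le|\hat v_j-e_0\hat q_j|^2$, the last sum is at most $\langle(v'-e_0q')^2\rangle/(4e_0)$. Hence

A.14 $$\langle R\rangle\ge\big\langle y'^2\,\tilde\kappa(y,\langle v\rangle)\big\rangle,\qquad \tilde\kappa(\eta,c)=2\kappa(\eta,c)-C\Big(\sigma'(\eta)-\frac{e_0}{\sigma'(\eta)}\Big)^2 .$$

The function $\tilde\kappa$ is continuous, and it is positive at $(\eta_0,c)$.

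Choose a smooth periodic $y_0$ with values in $I$ which equals $\eta_0$ on an arc and has $\langle\sigma(y_0)\rangle=c$. Let $\vartheta\not\equiv0$ be smooth and supported in that arc, and take

$$y=y_0+l^{-1/2}\vartheta(s)\sin ls .$$

As the integer $l\to\infty$, the lower bound in A.14 equals $\tfrac12l\langle\vartheta^2\rangle\tilde\kappa(\eta_0,c)+o(l)$. Fix $l$ so that it is positive. It stays positive when $Q(y)$ is replaced by a trigonometric polynomial close to it in $C^1$. This gives the required $R$.

*Case 3.* Here the power comes from crossing the origin at unequal speeds. Choose $\rho>0$ and a smooth periodic $y$ such that the set $|y|\le\rho$ consists of two arcs, with $y=s-s_1$ on one and $y=-2(s-s_2)$ on the other. Choose them also so that $v=\sigma(y)$ has mean greater than $\sigma(0)$. Put $u=v+\omega y'$, $w=\sigma^{-1}(u)$ and $\xi=w-y$. The function $w$ is not smooth at its zeros, which we repair at the end.

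Let

$$J(\varepsilon)=\int_{-\rho}^{\rho}\big[\sigma^{-1}(\sigma(\eta)+\varepsilon)-\eta\big]d\eta .$$

For $\varepsilon>0$ this is the area of the set $\{0\le\sigma(\zeta)-\sigma(\eta)\le\varepsilon,\ |\eta|\le\rho\}$. Interchanging ζ and η shows that $J(-\varepsilon)=-J(\varepsilon)+O(\varepsilon)$.

Since $\sigma'\ge0$ and $\sigma'(0)=0$, we have $\sigma(\zeta)-\sigma(0)=O(\zeta^3)$. So the set contains a triangle $0\le\eta\le\zeta\le\varepsilon^{1/3}/C$, and $J(\varepsilon)\ge\varepsilon^{2/3}/C$. This rules out $J(2\omega)\ge2^{3/4}J(\omega)$ for all small ω. Hence along some sequence $\omega\to0$,

$$J(2\omega)/(2J(\omega))\to\ell\in[0,1).$$

On the first arc ξ is positive with integral $J(\omega)$. On the second it is negative with integral $J(-2\omega)/2$. Outside any neighborhood of $s_1$ and $s_2$ it is $O(\omega)=o(J(\omega))$. So the measures $\xi\,ds/J(\omega)$ are bounded and converge weakly to $\delta_{s_1}-\ell\delta_{s_2}$.

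Now $B(\tau)=\langle(u(s-\tau)-u(s))\xi(s)\rangle$, and $u\to v$ with all derivatives. Therefore $2\pi B/J(\omega)$ converges in $C^2$ to

$$R(\tau)=\big[v(s_1-\tau)-\sigma(0)\big]-\ell\big[v(s_2-\tau)-\sigma(0)\big].$$

This function has $R(0)=0$ and $\langle R\rangle=(1-\ell)(\langle v\rangle-\sigma(0))>0$.

It remains to approximate $B$, for each fixed small ω, by correlations of damped signals. At each of the two zeros of $w$ we have $u'=\sigma'(y)y'\ne0$. Near such a zero the inverse function $s=T(w)$ is therefore smooth, with $T'$ vanishing only at $w=0$. By adding a small multiple of a bump function supported in $|w|<\delta$, replace $T$ by $\tilde T$ with $\tilde T'\ne0$ and $|\tilde T'|\ge|T'|/2$.

The new function $\tilde w$ is smooth. Put $\tilde u=\sigma(\tilde w)$. It has the same monotonicity as $u$ on the two arcs, and $|\tilde u'|\le2\max|u'|$. As $\delta\to0$, $\tilde w\to w$ uniformly, $\tilde w'\to w'$ in $L^1$, and $\tilde u'=u'$ off a set whose measure tends to 0.

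The periodic solution $y$ of $\omega y'=u-\sigma(y)$ has multiplier $\exp(-\omega^{-1}\int_0^{2\pi}\sigma'(y))<1$. By the implicit function theorem, the equation with $\tilde u$ has a periodic solution $\tilde y$ tending to $y$ in $C^1$. So $(\tilde y,\tilde w)$ is a signal. Its correlation tends to $B$ in $C^2$, by the uniform integrability of $\xi'$ and the formulas

$$B'(\tau)=\langle u(s-\tau)\xi'(s)\rangle,\qquad B''(\tau)=-\langle u'(s-\tau)\xi'(s)\rangle .$$

Finally we check A.12 for this signal, with δ small. On the set $M=\{|y|\ge\rho/2\}$, the function $\tilde u''=u''$ is bounded and $\sigma'(\tilde y)$ is bounded away from 0, uniformly in ω. The product $\tilde u'(s)\tilde u'(s-\tau)$ can be negative only if $[s-\tau,s]$ is not contained in one of the two arcs. Such an interval lies in $M$ if $\tau\le\rho/4$, and otherwise a fixed fraction of it does. In both cases the expression averaged in $K$ is at least $-C\tau^2e^{-\tau/(C\omega)}$. The positive term of A.12 arises as before. So the signal is damped. ∎

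### Proof of Theorem 3.1

Take $R$ from lemma 3.7 and apply lemma 3.6 to $1-\cos\tau-\sin\tau-R$. For a suitable ω, the cone $\mathcal K_\omega$ then contains a function $B_0$ as close as we please in $C^2$ to $1-\cos\tau-\sin\tau$. We may take the weights of the signals in $B_0$ rational.

Put $B=B_0-B_0'(0)\sin\tau$, and note that $-B_0'(0)$ is close to 1. Then $B$ is $C^2$-close to $1-\cos\tau$, and $B(0)=B'(0)=0$. So $B\ge\tau^2/C$ on $[-\pi,\pi]$. After multiplication by a common denominator of the weights, $B$ satisfies the hypotheses of lemma 3.5. ∎
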